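\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Almost Linear Dimension Suffices for Hyperdimensional Classification
of Smooth, Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Linear Dimension for Hyperdimensional Classification}
\institute{}
\maketitle

\begin{abstract}
Hyperdimensional computing (HDC) classifies an input by encoding it as a binary
vector and returning the class with the nearest binary prototype. Learned
encoders make these vectors very short when there are few classes. We determine
how the dimension must grow with the number $K$ of classes. Comparing all pairs
of classes takes order $K^2$ coordinates. We prove that, for every fixed
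$\eps>0$, dimension $K^{1+o(1)}$ suffices to reproduce any $K$-class linear
classifier on Gaussian data with error $\eps$. The construction uses a one-layer
threshold encoder with integer weights and biases, freely chosen binary
prototypes, and Hamming decoding. It needs no margin, and the bound does not
depend on the input dimension. The result also holds for sub-Gaussian data
perturbed by Gaussian noise of any fixed strength, and for the uniform-ball model
of Yan, Wang, Tang and Wong. The exponent is optimal. Some smoothness is needed:
there is a log-concave sub-Gaussian distribution on which any fixed accuracy
above $1/2$ requires dimension $\Omega(K^{3/2})$.
\keywords{Hyperdimensional computing \and Multiclass classification \and Output codes.}
\end{abstract}

\section{Introduction}

{\em Hyperdimensional computing} (HDC) represents inputs and classes by binary
vectors and compares them in Hamming distance. The operations are simple and
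parallel, and their cost is proportional to the dimension $d$ of the vectors. The
basic efficiency question is therefore how small $d$ can be.

Yan, Wang, Tang and Wong~\cite{yan} showed that a learned threshold encoder brings
$d$ down from thousands to 64 on standard benchmarks. They supported this with an
analysis of linearly separable data distributed uniformly on a ball. Their
accuracy formulas concern two classes. For $K$ classes they mention the
requirement $d>\log_2K$, and they single out the relation between dimension and
class count as a neglected issue that may explain why HDC struggles on CIFAR-100
and ImageNet. Even for linearly separable classes, the gap is wide: counting gives
the lower bound $\log_2K$, while comparing every pair of classes gives the upper
bound $O(K^2)$.

In this paper, we feed the data model of~\cite{yan} to a learned one-layer encoder
and find the worst-case dimension. For every fixed accuracy strictly between 0
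and 1, \textbf{the answer is $K^{1+o(1)}$.} The substance is the upper bound. A
linear classifier can have $\binom K2$ different decision hyperplanes, and its
scores can vary on exponentially different scales. Nevertheless, $K^{o(1)}$
threshold bits per class determine the label of almost every input, and an
unweighted Hamming decoder can read it off.

Our contributions are the following.
\begin{itemize}
\item We construct an HDC classifier of dimension $K^{1+o(1)}$ that matches any
linear classifier up to any fixed error, on Gaussian data or on sub-Gaussian data
with a fixed amount of Gaussian noise (Theorem~\ref{thm:main}). The encoder uses
biases, and the prototypes are optimized freely.
\item We show that the exponent is optimal (Theorem~\ref{thm:fan}), and deduce the
same law for the uniform ball (Corollary~\ref{cor:ball}).
\item We show that log-concavity and light tails cannot replace smoothness: under
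these assumptions alone, $\Omega(K^{3/2})$ threshold bits may be needed
(Theorem~\ref{thm:cube}).
\end{itemize}

\paragraph{Organisation}
Section~\ref{sec:bg} fixes the model. Section~\ref{sec:main} states the main
theorems and describes the construction. Section~\ref{sec:res} compares them with
earlier work, and Section~\ref{sec:disc} discusses their limits. All proofs are in
the Appendix.

\section{Background}\label{sec:bg}

A {\em linear classifier} on $\R^m$ consists of $K\ge2$ distinct affine functions
$f_1,\dots,f_K$, called scores. Its classes are
\[
C_i=\{x: f_i(x)>f_j(x)\text{ for all }j\ne i\}.
\]
An {\em HDC classifier of dimension $d$} consists of an encoder and $K$ prototypes,
\[
r(x)=\sgn(Wx+w_0)\in\{-1,1\}^d,\qquad \hat R_1,\dots,\hat R_K\in\{-1,1\}^d,
\]
where $\sgn(0)=-1$. This is the one-layer encoder of~\cite{yan} with one constant
input added. The predicted classes are
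\[
\hat C_i=\{x:\hat R_i\cdot r(x)>\hat R_j\cdot r(x)\text{ for all }j\ne i\}.
\]
The {\em accuracy} under a distribution $\mu$ is $\sum_i\mu(C_i\cap\hat C_i)$, so
ties count as errors. As in the accuracy definitions of~\cite{yan}, all binary
prototypes are allowed.

For $\kappa\ge1$, we call $\mu$ {\em $\kappa$-smooth} if it is the law of $x=u+z$,
where $z$ is a standard Gaussian vector, $u$ is independent of $z$, and
\[
\E\, e^{\theta\cdot u}\le e^{\kappa^2|\theta|^2/2}\qquad(\theta\in\R^m).
\]
Examples are the standard Gaussian, and any centred mixture of identity-covariance
Gaussians whose centres have norm at most $\kappa$. After rescaling, the definition
covers arbitrary sub-Gaussian data with parameter 1 plus Gaussian noise of standard
deviation $1/\kappa$, in the spirit of smoothed analysis~\cite{st}.

Logarithms are natural unless a base is shown. The letter $C$ and the $O(\cdot)$
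notation denote absolute constants.

\section{Quadratic dimensions are not necessary}\label{sec:main}

\subsection{Dimension-class analysis}

\begin{theorem}\label{thm:main}
Let $\mu$ be $\kappa$-smooth on $\R^m$, let $0<\eps\le1/2$, and put
$\ell=\log(K/\eps)$ and $\lambda=\log(\kappa\ell/\eps)$. For every $K$-class linear
classifier there is an HDC classifier with integer weights and biases, accuracy at
least $1-\eps$, and dimension
\[
d\le K\exp\big(C\,\ell^{5/6}\lambda^{1/2}\big).
\]
In particular, $d\le K^{1+o(1)}$ whenever $\log(\kappa/\eps)=o((\log K)^{1/3})$.
\end{theorem}

The geometric part of the proof is in Lemmas~\ref{lem:moment}, \ref{lem:shell}
and~\ref{lem:reg}. The encoder is built in Lemmas~\ref{lem:stack}
and~\ref{lem:split}. The conclusion is unaffected by invertible affine changes of
the input, so it holds for all nondegenerate Gaussians. It also applies when the
true labels are not linearly separable: the HDC error then exceeds that of any
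chosen linear classifier by at most $\eps$.

The matching lower bound is elementary and holds for every decoder.

\begin{theorem}\label{thm:fan}
Let $\mu$ be the standard Gaussian or the uniform distribution on the unit ball of
$\R^m$, $m\ge2$. Let $f_i(x)=x_1\cos(2\pi i/K)+x_2\sin(2\pi i/K)$. Every predictor
that depends only on $d\ge1$ affine threshold bits has accuracy at most $2d/K$.
\end{theorem}

Now let $d^*(K,\eps)$ be the least $d$ such that, for every $m$ and all distinct
scores $f_i(x)=R_i\cdot x$, some HDC classifier of dimension at most $d$ has
accuracy at least $1-\eps$ on the uniform unit ball of $\R^m$.

\begin{corollary}\label{cor:ball}
For every fixed $0<\eps<1$, we have $d^*(K,\eps)=K^{1+o(1)}$ as $K\to\infty$.
\end{corollary}

\subsection{Low-dimension Encoder Construction}\label{sec:constr}

It is convenient to describe a classifier by penalties. A {\em code} is a list of
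open halfspaces, each of which {\em penalizes} some set of classes. Repetitions,
the empty set and the whole space are allowed. Let $\Pi_j(x)$ count the halfspaces
in the list that contain $x$ and penalize $j$.

Give each halfspace two coordinates. The first is $+1$ on the halfspace and $-1$
elsewhere, and the second is always $+1$. Set both entries of $\hat R_j$ to $-1$ if
the halfspace penalizes $j$, and to $+1$ otherwise. Then
\begin{equation}\label{eq:code}
\hat R_j\cdot r(x)=2\,\#\{\text{halfspaces containing }x\}-4\,\Pi_j(x).
\end{equation}
Thus the least penalized class wins, and the dimension is twice the length of the
code. Letting $\{f_k>f_j\}$ penalize $j$ for all $k\ne j$ gives the all-pairs
classifier, which has accuracy 1 and $d\le2K^2$.

To use fewer bits, we compare many scores with one reference score $f_o$. For
$\theta$ in a grid, let $\{f_j-f_o<\theta\}$ penalize $j$. The true class always
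receives the least penalty. If the grid covers the value of $\max_kf_k-f_o$, only
classes with nearly maximal score can tie with it. The task is to find a few
references and short grids that break most ties on most inputs. We proceed in four
steps.

\begin{enumerate}
\item Replace the classifier by a decision tree in which each node involves few
scales (Lemma~\ref{lem:tree}).
\item Discard a set of small probability, after which the score gaps at each node
obey a local, approximate triangle inequality (Lemma~\ref{lem:reg}). This rests on
a bound for the mass near the boundary of a polytope, relative to the mass of the
polytope itself (Lemma~\ref{lem:shell}).
\item Use that inequality to split any group of classes into groups that are $B$
times smaller, by a short code that gives the true class a penalty below $M$
(Lemma~\ref{lem:split}). Repeat until the groups are singletons.
\item Duplicate the halfspaces of the earlier rounds so that they outweigh those of
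the later rounds (Lemma~\ref{lem:stack}).
\end{enumerate}
The dimension is about $KB\cdot M^{O(\log K/\log B)}$. The point is that
$B=K^{o(1)}$ and $M=B^{o(1)}$ can hold together. The steps can also be carried out
on a sample.

\begin{proposition}\label{prop:alg}
In the setting of Theorem~\ref{thm:main}, suppose that the scores, $\eps$ and
$\kappa$ are given. From $\mathrm{poly}(K/\eps)$ independent unlabelled samples,
using $\mathrm{poly}(m,K/\eps)$ operations on real numbers, one can compute a
real-weight HDC classifier that obeys the same dimension bound and, with
probability at least $0.9$, has accuracy at least $1-2\eps$.
\end{proposition}

\section{Results}\label{sec:res}

Table~\ref{tab} places our bounds beside the earlier ones.

\begin{table}[ht]
\centering
\caption{Dimension for a fixed accuracy in $(1/2,1)$, with $\kappa$ fixed. Lower
bounds are for the worst case in the stated family.}\label{tab}
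\begin{tabular}{llll}
\toprule
Source & Data & Classes & Dimension\\
\midrule
Random hyperplanes~\cite{pap} & high-dim.\ Gaussian mixture & random centres & $O(\log K)$\\
All pairs~\cite{ass,dss} & arbitrary & any linear & $O(K^2)$\\
\textbf{Theorems \ref{thm:main}, \ref{thm:fan}} & $\kappa$-smooth & any linear & $K^{1+o(1)}$\\
\textbf{Corollary \ref{cor:ball}} & uniform ball & homogeneous & $K^{1+o(1)}$\\
\textbf{Theorem \ref{thm:cube}} & log-concave, sub-Gaussian & any linear & $\Omega(K^{3/2})$\\
\bottomrule
\end{tabular}
\end{table}

An HDC classifier of our form is an error-correcting output code~\cite{db,ass} whose
binary classifiers are halfspaces. Daniely, Sabato and Shalev-Shwartz~\cite{dss}
showed that the all-pairs code is at least as expressive as multiclass linear
classifiers, and that short random codes can fail badly. For Gaussian data, the
recent robust learners of Diakonikolas, Iakovidis and Ma~\cite{dim} also output one
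halfspace for each pair. We know of no earlier subquadratic bound that holds for all
linear classifiers and all input dimensions, even for Gaussian data.

Smaller bounds are known for well-separated classes. Thomas, Dasgupta and
Rosing~\cite{tdr} analysed random encoders in terms of the separation between
classes. Papageorgiou et al.~\cite{pap} showed that $O(\log K)$ random hyperplanes
suffice for independent Gaussian class centres at a fixed signal-to-noise ratio in
high dimension. They also gave a lower bound $\Omega(mK^{1/m})$ in low input
dimension $m$. Safran, Reichman and Valiant~\cite{srv} studied the related problem of
approximating the value of the maximum by ReLU networks.

Several ideas in our proof come from elsewhere. Nazarov bounded the Gaussian surface
area of a polytope in terms of its number of facets (see~\cite{kos}), and De,
Nadimpalli and Servedio~\cite[Proposition~69]{dns} bounded the derivative of its
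measure under dilation. Those bounds are absolute. Lemmas~\ref{lem:moment}
and~\ref{lem:shell} give the relative version needed for polytopes of small measure,
using a decomposition into Gaussian pieces as in stochastic
localization~\cite{eldan}. Deriving a quasi-metric from the engulfing of sections is
an idea from the theory of the Monge--Amp\`ere equation~\cite{cg,aft}, where a
doubling condition is assumed. We also use shifting~\cite{hm}, heavy
children~\cite{slt}, Vitali's covering argument, and ball growing~\cite{aw,ap}.

\section{Discussion}\label{sec:disc}

\subsection{Limitation of the construction}

Theorem~\ref{thm:main} determines an exponent. Its subpolynomial factor is large,
and we claim no practical gain at the class counts of current benchmarks. We do not
know whether that factor can be made polylogarithmic. Our prototypes are designed
together with the encoder, and we do not show that the majority rule would produce
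them.

A positive error is essential. For Gaussian data and $f_i(x)=x_i$, every two classes
share a facet. An encoder with accuracy exactly 1 must therefore use all $\binom K2$
hyperplanes $x_i=x_j$.

\subsection{Further discussion of the smoothness assumption}

Many results about Gaussian data extend to log-concave distributions. This one does
not. Let $\xi$ be uniform on $[0,1]^K$, and let $x$ be its orthogonal projection onto
the hyperplane $\sum_kx_k=0$. On that hyperplane $x$ is log-concave and sub-Gaussian,
with covariance $I/12$.

\begin{theorem}\label{thm:cube}
For this distribution, $K\ge4$ and $f_i(x)=x_i$, every predictor that depends only on
$d$ affine threshold bits has accuracy at most $\frac12+Cd/K^{3/2}$.
\end{theorem}

Here the two best scores differ by about $1/K$, while their common level fluctuates
by about $1/\sqrt K$. Gaussian noise of any fixed strength removes the obstruction,
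by Theorem~\ref{thm:main}. Whether $3/2$ is the right exponent for log-concave data
remains open.

\section{Conclusion}

For linearly separable classes on smooth data, and in the uniform-ball model, the
worst-case dimension of a one-layer HDC classifier at fixed accuracy is
$K^{1+o(1)}$. No encoder of this kind achieves logarithmic dimension on every such
task. On the other hand, small margins, a large input dimension and the restriction
to Hamming decoding cost only a subpolynomial factor beyond $K$.

\appendix
\section{Appendix}

We use three classical facts. An affine function of a log-concave random vector is
log-concave~\cite{lv}. A nonnegative log-concave random variable has standard
deviation at most its mean~\cite{kpb}. A log-concave random variable with standard
deviation $\sigma>0$ has density at most $1/\sigma$~\cite{lv}.

\subsection{Polytopes under Smooth Distributions}

In this subsection $n\ge\max(3,m)$, and $\mu$ is the $\kappa$-smooth law of $x=u+z$.
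A {\em polytope} is a possibly unbounded set $T=\{x:s_k(x)\ge0\text{ for all }k\}$,
together with its list of at most $n$ affine {\em slacks} $s_k$. We write $\gamma$ for
the standard Gaussian measure and $\E_T$ for expectation conditioned on $x\in T$.

\begin{lemma}\label{lem:moment}
If $\mu(T)\ge1/n$, then
\[
\E_T[m-|z|^2]\le C\log^3n,\qquad |\E_T[u\cdot z]|\le C\kappa\log^4n.
\]
\end{lemma}

\begin{proof}
{\em Step 1: a sparse representation of the mean.} Let $P$ be a polytope with slacks
$s_k$, gradients $a_k=\nabla s_k$, and $\gamma(P)>0$. Let $\beta=\beta(P)$ and $\Sigma$
be the mean and covariance of $\gamma$ conditioned on $P$, and put
$I(P)=m-\tr\Sigma$. The relative entropy of this conditional law with respect to
$\gamma$ is $\log(1/\gamma(P))$. Gaussians maximize entropy for a given covariance, so
\[
\log\frac1{\gamma(P)}\ge\frac12|\beta|^2+\frac12\sum_i(\sigma_i-1-\log\sigma_i),
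\]
where the $\sigma_i$ are the eigenvalues of $\Sigma$. Hence
$|\beta|^2\le2\log(1/\gamma(P))$, and the span $V$ of the eigenvectors with
$\sigma_i<1/4$ has dimension at most $4\log(1/\gamma(P))$.

Assign each facet of $P$ to one slack $s_k$ that defines it. Let $w_k$ be the integral
of the Gaussian density over that facet, divided by $|a_k|\gamma(P)$. Put $w_k=0$ for
the other slacks. Apply the divergence theorem to the Gaussian density multiplied by a
constant vector, and then multiplied by $z-\beta$. This gives
\[
\beta=\sum_kw_ka_k,\qquad I(P)=\sum_kw_ks_k(\beta)\ge0.
\]
Under the conditional law each slack is nonnegative and log-concave. Writing $\pi$ and
$\pi^\perp$ for the projections onto $V$ and $V^\perp$, we get
$s_k(\beta)\ge(a_k^{\top}\Sigma a_k)^{1/2}\ge|\pi^\perp a_k|/2$. Therefore
$\sum_kw_k|\pi^\perp a_k|\le2I(P)$.

Let $k_0=\lceil20\log n\rceil+2$. For a vector $y$, let $\|y\|_*$ be the largest norm
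of its projection onto a span of at most $k_0$ of the $a_k$. Suppose that
$\gamma(P)\ge n^{-5}$. Apply Carath\'eodory's theorem for cones to the vectors
$(\pi a_k,\,|\pi^\perp a_k|,\,a_k\cdot y)\in V\times\R^2$. It gives weights $w'_k\ge0$,
at most $k_0$ of them nonzero, with the same weighted sum as the $w_k$. The vector
$\beta'=\sum_kw'_ka_k$ satisfies $\beta'\cdot y=\beta\cdot y$ and
$|\beta'|\le|\beta|+2I(P)$. Thus
\begin{equation}\label{eq:sparse}
|\beta(P)\cdot y|\le\big(\sqrt{10\log n}+2I(P)\big)\|y\|_*.
\end{equation}

{\em Step 2: averaging over $u$.} Given $u$ and the event $x\in T$, the vector $z$ has
law $\gamma$ conditioned on $T-u$. All these polytopes have the same gradients. Call
$u$ regular if $\gamma(T-u)\ge n^{-5}$ and $\|u\|_*\le C\kappa\log n$. Taking a
$1/2$-net of the unit sphere in each span gives
\[
\Pr(\|u\|_*>t)\le(5(n+1))^{k_0}e^{-t^2/(8\kappa^2)}.
\]
So, for large $C$, the event that $x\in T$ and $u$ is irregular has probability at most
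$2n^{-5}$. Since $\E(u\cdot z)^2\le\kappa^2n$, Cauchy--Schwarz shows that this event
contributes at most $\kappa$ to $|\E_T[u\cdot z]|$.

Put $J=\E_T[m-|z|^2]$. Since $\E_T[1/\gamma(T-u)]\le1/\mu(T)\le n$, Jensen's inequality
gives
\[
\E_T\,I(T-u)=J+\E_T|\beta(T-u)|^2\le J+2\log n.
\]
Using \eqref{eq:sparse} with $P=T-u$ and $y=u$ for regular $u$, we obtain an absolute
constant $C_1\ge1$ such that
\begin{equation}\label{eq:self}
|\E_T[u\cdot z]|\le C_1\kappa\log n\,\big(\log n+\max(J,0)\big).
\end{equation}

{\em Step 3: the Gaussian case.} Let $\gamma(P)\ge1/n$ and
$J(P)=\E[m-|\xi|^2\mid\xi\in P]$, where $\xi$ is standard Gaussian. Let $\zeta$ be an
independent standard Gaussian, let $\kappa_0=2C_1\log n$, and set
\[
z'=\frac{\xi+\kappa_0\zeta}{\sqrt{1+\kappa_0^2}},\qquad
u'=\frac{\kappa_0^2\xi-\kappa_0\zeta}{\sqrt{1+\kappa_0^2}}.
\]
These are independent Gaussians with covariances $I$ and $\kappa_0^2I$, and
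$u'+z'=\sqrt{1+\kappa_0^2}\,\xi$. Conditioned on $\xi\in P$, the mean of $m-|z'|^2$ is
$J'=J(P)/(1+\kappa_0^2)$, and the mean of $u'\cdot z'$ is $-\kappa_0^2J'$. Apply
\eqref{eq:self} to $u'$, $z'$ and the polytope $\sqrt{1+\kappa_0^2}\,P$. If $J'>0$, it
reads $2J'\le\log n+J'$. Hence $J(P)\le(1+\kappa_0^2)\log n\le C\log^3n$.

{\em Step 4.} In general $J=\E_T\,J(T-u)$. When $\gamma(T-u)\ge n^{-5}$, use Step~3
with $n^5$ in place of $n$. The other values of $u$ have conditional probability at
most $n^{-4}$, and for them $J(T-u)\le m\le n$. So $J\le C\log^3n$, and
\eqref{eq:self} gives the second bound. \qed
\end{proof}

\begin{lemma}\label{lem:shell}
There is $L=O(\kappa^2\log^8n)$, $L\ge1$, with the following property. Every polytope
$T$ has a subset $Z(T)$ with $\mu(Z(T))\le1/n$ such that, for all $\delta>0$, the shell
\[
\partial_\delta T=\{x\in T: s_k(x)<\delta s_k(y)\text{ for some $k$ and some }
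y\in T\setminus Z(T)\}
\]
satisfies $\mu(\partial_\delta T)\le L\delta\,\mu(T)$. If $\mu(T)\le1/n$, we take
$Z(T)=T$.
\end{lemma}

\begin{proof}
Assume $\mu(T)>1/n$. By Jensen's inequality, a sub-Gaussian vector with parameter
$\sigma$, conditioned on an event of probability $p$, has a mean of norm at most
$\sigma\sqrt{2\log(1/p)}$. In particular, the $\mu$-centroid of a set of measure at
least $n^{-2}$ has norm at most $3\kappa\sqrt{\log n}$.

We first show that, for some $L_0=O(\kappa\log^4n)$ and every $c\in T$ with
$|c|\le3\kappa\sqrt{\log n}$,
\begin{equation}\label{eq:dilate}
\mu\{x\in T: s_k(x)<\delta s_k(c)\text{ for some }k\}\le L_0\delta\,\mu(T).
\end{equation}
For $\delta\le1/2$, the rest of $T$ is the polytope $T_\delta=c+(1-\delta)(T-c)$. Let
$F(\delta)=\mu(T_\delta)$, and let $\psi$ be the density of $\mu$. Then
$F(\delta)=(1-\delta)^m\int_T\psi(c+(1-\delta)(x-c))\,dx$. We have
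$\nabla\psi(x)=-\psi(x)\E[z\mid x]$, and $\E|z||x-c|$ is finite. Differentiating gives
\[
-(1-\delta)F'(\delta)=F(\delta)\,\E_{T_\delta}\big[m-|z|^2-u\cdot z+c\cdot z\big].
\]
While $F(\delta)\ge F(0)/2$, Lemma~\ref{lem:moment} with $2n$ in place of $n$ and the
bound $|\E_{T_\delta}z|\le\sqrt{2\log(2n)}$ show that this expectation is at most some
$L_1=O(\kappa\log^4n)$, with $L_1\ge1$. Hence $F(0)-F(\delta)\le2L_1\delta F(0)$ for
$\delta\le1/(4L_1)$. This proves \eqref{eq:dilate} with $L_0=4L_1$, since the claim is
trivial for larger $\delta$.

For each nonconstant slack choose $q_k$ with $\mu(T\cap\{s_k>q_k\})=n^{-2}$, and let
$Z(T)$ be the union of these sets. For a constant slack let $q_k$ be its value. Let $c$
be the centroid of $T$. We claim that $s_k(c)\ge q_k/(4L_0)$. This is clear for constant
slacks. Otherwise, apply \eqref{eq:dilate} to the centroid of $T\cap\{s_k>q_k\}$ with
$\delta=1/(2L_0)$. It shows that $s_k\ge q_k/(2L_0)$ on at least half of $T$, and the
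claim follows. Finally, \eqref{eq:dilate} for $c$ gives
\begin{equation}\label{eq:quant}
\mu\{x\in T:s_k(x)<\delta q_k\text{ for some }k\}\le4L_0^2\delta\,\mu(T).
\end{equation}
This set contains $\partial_\delta T$, so we take $L=4L_0^2$. \qed
\end{proof}

\subsection{Parameters and Covering Lemmas}

We now work in the setting of Theorem~\ref{thm:main}, where $\ell,\lambda\ge1$. If
$\lambda>\ell^{1/3}$, the all-pairs code already meets the bound. So assume
$\lambda\le\ell^{1/3}$, which implies $\kappa\le K/\eps$. Projecting onto a subspace
that contains the gradients of the scores preserves $\kappa$-smoothness, so we may
also assume $m\le K$. For a sufficiently large absolute constant $C_0$, put
\[
n=\lceil e^{C_0\ell}\rceil,\qquad \eta=\frac{\eps}{100\,\ell},\qquad
h=\Big\lceil\log_2\frac{4\log n}{\eta}\Big\rceil.
\]
Then $h$, $\log(1/\eta)$ and $\log L$ are all $O(\lambda)$.

\begin{lemma}\label{lem:grow}
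Let the vertices of a graph have masses at least $1/n$, with total at most 1. After
deleting at most an $\eta$ fraction of the mass, any two vertices in one component of
the remaining graph are joined inside it by a path of at most $2^h$ edges.
\end{lemma}

\begin{proof}
Pick a vertex. Grow a graph ball around it until the next layer has at most $\eta$
times the mass of the ball. The radius is at most
$\log n/\log(1+\eta)\le2\eta^{-1}\log n$. Delete that layer, set the ball aside as a
component, and repeat on the rest. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\nu$ be a finite measure on $Y$ and $b\ge1$ an integer. For each $j$ in a finite
set, let $E_j^0\subseteq\dots\subseteq E_j^b\subseteq Y$ with
$\nu(E_j^0)\ge\nu(Y)/\Lambda>0$. Suppose that each $E_j^a$ has a designated subset, its
{\em core}, of at least half its measure. Then there are index sets
$J_0,\dots,J_{b-1}$ such that:
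\begin{enumerate}
\item[(i)] for each $a$, the cores of the sets $E_o^a$, $o\in J_a$, are disjoint;
\item[(ii)] for each $j$ there are $a$ and $o\in J_a$ such that the cores of $E_j^a$
and $E_o^a$ meet;
\item[(iii)] $\sum_a\sum_{o\in J_a}\nu(E_o^{a+1})\le2b\Lambda^{1/b}\nu(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$ there is $a(j)<b$ with
$\nu(E_j^{a(j)+1})\le\Lambda^{1/b}\nu(E_j^{a(j)})$. Among the $j$ with $a(j)=a$, let
$J_a$ be a maximal family satisfying (i). Maximality gives (ii). Disjointness gives
$\sum_{o\in J_a}\nu(E_o^a)\le2\nu(Y)$, and (iii) follows. \qed
\end{proof}

\subsection{A Decision Tree with Regular Gaps}

In a {\em decision tree}, the leaves are distinct classes, every internal node has at
least two children, and every non-root node $c$ carries an affine function $f_c$.
Siblings carry distinct functions. An input moves from a node to the child whose
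function is largest.

\begin{lemma}\label{lem:tree}
There are a decision tree, a set $E$ with $\mu(E)\ge1-\eps/4$, an integer
$N=O(\ell^2/\eps)$, and numbers $t_v>0$ with the following properties. Every $x\in E$
is sent to a leaf $i$ with $x\in C_i$. For distinct children $c,c'$ of any node $v$,
\[
t_v\le|f_c(x)-f_{c'}(x)|\le2^Nt_v\qquad(x\in E).
\]
\end{lemma}

\begin{proof}
Let $f(x)=w\cdot x+w'$ with $|w|^2+w'^2=1$. Since $\E(w\cdot x)^2\le2\kappa^2|w|^2$, we
have $\Pr(|f|>n)\le2\kappa^2/n$. If $|w|\ge n^{-1/2}$, the Gaussian component gives
$\Pr(|f|<1/n)\le n^{-1/2}$. Otherwise $|f|<1/n$ forces $|w\cdot x|>1/2$, which has
probability at most $8\kappa^2/n$. Let $\Delta(j,k)$ be the Euclidean distance between
the coefficient vectors of $f_j$ and $f_k$. By a union bound, outside a set of measure
$\eps/8$,
\begin{equation}\label{eq:crude}
\Delta(j,k)/n\le|f_j(x)-f_k(x)|\le n\Delta(j,k)\quad\text{for all }j,k.
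\end{equation}

For $a\in\mathbb Z$, let $\mathcal P_a$ be the partition of the classes into the
components of the graph $\{\Delta\le n^{3a}\}$. In each block of $\mathcal P_{a+1}$,
mark one largest block of $\mathcal P_a$. A class lies in an unmarked block for at most
$\log_2K$ values of $a$, because its block then at least doubles. Put
$q=\lceil8\eps^{-1}\log_2K\rceil$. For some residue class $\mathcal A$ modulo $q$, the
classes that are unmarked at some $a\in\mathcal A$ have total measure at most $\eps/8$.
Discard them. Let $E$ consist of the points of the remaining classes that
satisfy~\eqref{eq:crude}.

Restrict the partitions $\mathcal P_a$, $a\in\mathcal A$, to the remaining classes.
Their distinct nonempty blocks, ordered by inclusion, form the tree. Let $f_c$ be the
score of any class in $c$. For each internal node $v$ there is $a\in\mathcal A$ such that
$v$ is a block at level $a+q$ and its children are blocks at level $a$. Classes in one
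child have $\Delta\le Kn^{3a}$. Classes in different children lie in different marked
blocks of $\mathcal P_a$, hence in different blocks of $\mathcal P_{a+1}$. They
therefore satisfy $n^{3a+3}<\Delta\le Kn^{3a+3q}$.

Take $t_v=n^{3a+2}$ and $N=\lceil3q\log_2n\rceil$. The stated bounds follow
from~\eqref{eq:crude}. If $x\in E\cap C_i$, $i\in c$, and $c'$ is a sibling of $c$, then
\[
f_i(x)-f_c(x)\le Kn^{3a+1}<n^{3a+2}\le f_i(x)-f_{c'}(x).
\]
So $x$ moves to $c$, as required. \qed
\end{proof}

The tree has fewer than $2K$ nodes. Up to ties, the inputs that reach $v$ form a
polytope $Q_v$ with at most $K$ slacks. At each internal node choose a child with the
most leaves, call it {\em heavy}, and give it the index 0. The other children are
{\em light}. For a child $k$ of $v$ define the {\em gap}
\[
g_k(x)=\max_{c\text{ child of }v}f_c(x)-f_k(x),
\]
and put $Y_v=\{x\in Q_v:g_0(x)>0\}$. A path from the root passes through at most
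$\log_2K$ light children. Hence $\sum_v\mu(Y_v)\le\log_2K$.

\begin{lemma}\label{lem:reg}
There are $G\subseteq E$ with $\mu(G)\ge1-\eps/2$ and a number
$2\le A\le e^{O(\sqrt{\ell\lambda})}$ with the following property. Let $j$ be a light
child of a node $v$, let $x\in G\cap Y_v$, and let $y\in G\cap Q_j$. If
$A\,g_j(x)\le\min(g_0(x),g_0(y))$, then
\[
g_k(y)\le A\big(g_j(x)+g_k(x)\big)\quad\text{for every child $k$ of $v$.}
\]
\end{lemma}

\begin{proof}
Put
\[
b=\big\lceil\sqrt{\ell/\lambda}\,\big\rceil,\qquad
\delta=\frac{\eta}{2bLn^{1/b}(N+2)},\qquad A=\frac{8(4L)^b}{\delta}.
\]
Then $\log A=O(\sqrt{\ell\lambda})$. Fix $v$, and subtract $f_0$ from the functions of
its children, so that $f_0=0$. Let $\tau$ be one of the $N+2$ numbers
\[
t_v/(2(4L)^b),\quad t_v,\quad 2t_v,\quad\dots,\quad 2^Nt_v.
\]
Set $\tau_a=(4L)^a\tau$ for $0\le a\le b$, and $t=2\tau_b$. For light $j$ define the
{\em section}
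\[
T_j^a=\{x\in Q_v:\ g_j(x)\le\tau_a,\ f_j(x)\ge t-\tau_a\}\subseteq Y_v.
\]
This is a polytope. Its slacks are those of $Q_v$, the functions $s_k=\tau_a+f_j-f_k$
for light $k$, and $s_0=\tau_a+f_j-t$. On the section,
\begin{equation}\label{eq:slack}
g_k\le s_k\le g_k+\tau_a\ \text{ for light }k,\qquad |s_k-g_k|\le t\ \text{ for all }k.
\end{equation}

Apply Lemma~\ref{lem:cover} on $Y_v$, with $\Lambda=n$, to the chains $(T_j^a)_a$ with
$\mu(T_j^0)>1/n$. As the core of a section $T$ we use $T\setminus\partial_{1/(2L)}T$,
which is large enough by Lemma~\ref{lem:shell}. To obtain $G$, do this for every $v$ and
$\tau$, and remove from $E$ the shells $\partial_\delta T_o^{a+1}$ with $o\in J_a$. Also
remove $Z(T)$ for every section $T$. By Lemmas~\ref{lem:shell} and~\ref{lem:cover}(iii),
the measure removed is at most
\[
\eta\sum_v\mu(Y_v)+\frac{2K(N+2)(b+1)}{n}\le\frac\eps4.
\]

Let $j,x,y$ satisfy the hypotheses. If $g_j(x)>0$, choose $\tau$ with
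$g_j(x)\le\tau\le2g_j(x)$, so that $t\le Ag_j(x)$. If $g_j(x)=0$, choose the smallest
$\tau$, so that $t=t_v$. In both cases $g_0(x),g_0(y)\ge t$. Since $f_j=g_0-g_j$, both
points lie in $T_j^0$. They avoid $Z(T_j^0)$, so $\mu(T_j^0)>1/n$. By
Lemma~\ref{lem:cover}(ii), the core of some $T_j^a$ contains a point $w\in T_o^a$ with
$o\in J_a$.

By \eqref{eq:slack}, the slack $s_o$ of $T_j^a$ is at most $2\tau_a$ at $w$. As $w$ is in
the core, $s_o\le4L\tau_a=\tau_{a+1}$ at both $x$ and $y$. At these two points we
therefore have
\[
g_o\le\tau_{a+1},\qquad f_o=\tau_a+f_j-s_o\ge t-\tau_{a+1}.
\]
So $x,y\in T_o^{a+1}$. Now $x\notin\partial_\delta T_o^{a+1}$ and
$y\notin Z(T_o^{a+1})$, so the slacks of this section satisfy $s_k(y)\le s_k(x)/\delta$.
By \eqref{eq:slack},
\[
g_k(y)\le\frac{g_k(x)+2t}{\delta}\le\frac A2\big(g_k(x)+\tau\big).
\]
If $g_j(x)>0$, this proves the claim. If $g_j(x)=0$, then $\tau\le t_v\le g_k(x)$ for
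$k\ne j$, while $g_j(y)=0$. \qed
\end{proof}

\subsection{Building the Code}

Put $G_i=G\cap C_i$ and $p_i=\mu(G_i)$. We call $p_i$ the {\em mass} of class $i$, and
write $p(S)=\sum_{i\in S}p_i$.

Consider a code that penalizes only classes in $S$. It {\em separates} a partition of
$S$ with {\em height} $M$ if, for all $i,j\in S$ and $x\in G_i$,
\[
\Pi_i(x)<M\qquad\text{and}\qquad\Pi_i(x)\le\Pi_j(x),
\]
where the second inequality is strict whenever $i$ and $j$ are in different parts.
Discarding classes preserves this property. A {\em stage} replaces a partition by a finer
one. It has height $M$ and length $\Lambda$ if every old part has a code of height $M$
that separates the new parts inside it, and these codes have total length at most
$\Lambda$. A part that is not divided uses the empty code.

\begin{lemma}\label{lem:stack}
Suppose that $k$ stages, each of integer height $M$ and length $\Lambda\ge1$, refine
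$\{S\}$ into singletons. Then some HDC classifier of dimension at most $4kM^k\Lambda$ is
correct on $\bigcup_{i\in S}G_i$.
\end{lemma}

\begin{proof}
Take $M^{k-a}$ copies of each code in stage $a$. Add $M^k$ copies of the whole space,
penalizing the classes outside $S$. Let $i\in S$ and $x\in G_i$. The total penalty of $i$
is at most $\sum_a(M-1)M^{k-a}<M^k$, so $i$ beats every class outside $S$.

Let $j\in S$ be separated from $i$ at stage $a$. In the earlier stages $j$ is penalized at
least as much as $i$. In stage $a$ it is penalized at least $M^{k-a}$ more. The later
stages give $i$ a total penalty below $M^{k-a}$. So $i$ beats $j$, and \eqref{eq:code}
completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:split}
Let $B=\exp(\ell^{5/6}\lambda^{1/2})$. There is an integer $M=e^{O(\ell^{2/3}\lambda)}$
with the following property. Let $S$ be a nonempty set of classes, each of mass at least
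$1/n$. After discarding mass at most $3\eta\,p(S)$, three stages of height $M$ and length
$MB|S|$ divide the remaining classes into parts of size at most $\max(1,|S|/B)$.
\end{lemma}

\begin{proof}
The {\em weight} of a tree node is the number of its leaves that lie in $S$. A node is
{\em big} if its weight exceeds $|S|/B$. In particular, the root is big.

\smallskip\noindent{\em Stage 1: exact comparisons.} Call a child {\em special} if it is
big or heavy. At each big node, consider all ordered pairs $(c,c')$ of distinct children
of positive weight, at least one of them special. Let $\{f_c>f_{c'}\}$ penalize the
classes of $S$ below $c'$. The true class is never penalized. A node with $k_v\ge2$
children of positive weight uses at most $2(B+1)k_v$ halfspaces, and these $k_v$ sum to at
most $2|S|$. So the length is at most $4(B+1)|S|$.

The parts are of three kinds:
\begin{itemize}
\item a big leaf;
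\item the classes below the heavy child of a big node, if that child is not big;
\item the classes below all the non-special children of a big node.
\end{itemize}
If two classes are in different parts, their lowest common ancestor is big, and one of its
two children leading to them is special. So the code separates this partition with
height~1.

Only parts of the third kind can still be too large. Fix one, at a node $v$, and let $X$ be
the set of its non-special children of positive weight. From now on we treat each $j\in X$
as a single class. Its weight $w_j$ is at most $|S|/B$. Its set $G_j$ and mass $p_j$ are the
union and the sum over the classes of $S$ below it.

Choose $y_i\in G_i$ for each $i\in X$, and put $D(i,k)=g_k(y_i)$ and $D_i=D(i,0)$. For
$i,j\in X$ and every child $k$ of $v$, Lemma~\ref{lem:reg} gives
\begin{gather}
D(i,k)/A\le g_k(x)\le A\,D(i,k)\qquad(x\in G_i),\label{eq:const}\\
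A\,D(i,j)\le\min(D_i,D_j)\ \Longrightarrow\ D(j,k)\le A\big(D(i,j)+D(i,k)\big).
\label{eq:tri}
\end{gather}
Define
\[
\rho(i,j)=\max\big(D(i,j),D(j,i)\big),\qquad
\bar\rho(i,j)=\rho(i,j)/\min(D_i,D_j).
\]

\smallskip\noindent{\em Stage 2: the heavy child as reference.} Suppose that
$\bar\rho(i,j),\bar\rho(i,k)\le\omega\le1/A$. Then \eqref{eq:tri} gives
$\rho(j,k)\le2A\omega D_i$. It also gives $D_i\le A(D(j,i)+D_j)\le2AD_j$, and likewise
$D_i\le2AD_k$. Hence $\bar\rho(j,k)\le4A^2\omega$.

Put $\omega_0=(4A^2)^{-h}/A$, and join $i$ and $j$ if $\bar\rho(i,j)\le\omega_0$. By
repeated halving, the ends of a path with at most $2^h$ edges satisfy $\bar\rho\le1/A$.
Apply Lemma~\ref{lem:grow} to this graph. The components are the new parts.

To separate them, let $\alpha=\omega_0/(2A^3)$. Let $\Theta$ consist of the numbers
$(1+\alpha)^at_v\le2^Nt_v$ for integers $a\ge0$. Use the penalties
\[
\Pi_j(x)=\#\{\theta\in\Theta:\ \min(f_j(x)-f_0(x),\,AD_j)<\theta\}.
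\]
Each condition describes a halfspace or the whole space. The length is $|X||\Theta|$ and the
height is $|\Theta|+1=O(N/\alpha)$.

Let $x\in G_i$. Then $f_i(x)-f_0(x)=g_0(x)\le AD_i$, so $\Pi_i(x)\le\Pi_j(x)$ for all $j$.
If equality holds, the largest $\theta\le g_0(x)$ in $\Theta$ shows that
\[
\min\big(g_0(x)-g_j(x),\,AD_j\big)\ge g_0(x)/(1+\alpha).
\]
Hence $g_j(x)\le\alpha g_0(x)$ and $g_0(x)\le2A\min(D_i,D_j)$. By \eqref{eq:const},
$D(i,j)\le2A^2\alpha\min(D_i,D_j)$. Now \eqref{eq:tri} with $k=i$ gives
$D(j,i)\le AD(i,j)$, so $\bar\rho(i,j)\le\omega_0$. Thus only neighbours of $i$ can tie with
it, and the components are separated.

\smallskip\noindent{\em Stage 3: local references.} Fix a component $X'$. We may assume that
its weight exceeds $|S|/B$. All pairs in $X'$ satisfy the hypothesis of~\eqref{eq:tri}. With
$H=2A^2$ we therefore have, for $i,j,k\in X'$ and $x\in G_i$,
\begin{equation}\label{eq:quasi}
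\rho(j,k)\le H\max\big(\rho(i,j),\rho(i,k)\big),\qquad
\rho(i,j)/H\le g_j(x)\le H\rho(i,j).
\end{equation}
Let $\mathcal B(j,r)=\{k\in X':\rho(j,k)\le r\}$. Let $r_j$ be the least radius at which
this ball has weight above $|S|/B$. Since $w_j\le|S|/B$, we have $t_v\le r_j\le2^Nt_v$.

For each $\sigma\in\{t_v,2t_v,\dots,2^Nt_v\}$, apply Lemma~\ref{lem:cover} to the $j$ with
$\sigma/2<r_j\le\sigma$. Use
\[
b=\lceil\ell^{1/6}\rceil,\quad E_j^a=\mathcal B(j,H^{3a}\sigma),\quad
\nu(\{k\})=\frac{p_k}{p(X')}+\frac{w_k}{|S|},\quad\Lambda=2B,
\]
with each ball as its own core. Call each resulting triple $(o,\sigma,a)$, $o\in J_a$, an
{\em anchor}. The balls selected for one pair $(\sigma,a)$ are disjoint and have weight above
$|S|/B$. So there are at most $(N+1)bB$ anchors.

Put $\alpha'=H^{-h-1}/4$. For every anchor, every $j\in X'$, and every multiple $\theta$ of
$\alpha'\sigma$ in $[0,H^{3a+2}\sigma]$, let $\{f_j-f_o<\theta\}$ penalize $j$. Each anchor
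uses at most $M_1=1+H^{3b}/\alpha'$ thresholds, so the length is at most $(N+1)bBM_1|X'|$. For
$x\in G_i$ we have $f_i(x)\ge f_j(x)$. Hence every pair of an anchor and a threshold that
penalizes $i$ at $x$ also penalizes $j$.

Next we bound the height. If an anchor penalizes $i$ at $x\in G_i$, then
$g_o(x)<H^{3a+2}\sigma$. By \eqref{eq:quasi}, this puts $i$ in $E_o^{a+1}$. By
Lemma~\ref{lem:cover}(iii), the masses of these balls, over all anchors, sum to at most
$M_2\,p(X')$, where $M_2=4(N+1)b(2B)^{1/b}$. Discard the elements that lie in more than
$M_2/\eta$ of them. This loses mass at most $\eta\,p(X')$. Every remaining $i$ has
$\Pi_i\le M_1M_2/\eta$ on $G_i$. The anchors and the radii $r_j$ are left unchanged.

It remains to examine ties. Let $x\in G_i$ and $\sigma/2<r_i\le\sigma$. By
Lemma~\ref{lem:cover}(ii) and \eqref{eq:quasi}, some anchor $(o,\sigma,a)$ has
$\rho(i,o)\le H^{3a+1}\sigma$. Then $0\le f_i(x)-f_o(x)\le H^{3a+2}\sigma$. If
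$\Pi_j(x)=\Pi_i(x)$, the largest threshold of this anchor not exceeding $f_i(x)-f_o(x)$ does
not penalize $j$. So $g_j(x)\le\alpha'\sigma$, and $\rho(i,j)\le\frac12H^{-h}r_i$.

Join two remaining elements if $\rho(i,j)\le\frac12H^{-h}\max(r_i,r_j)$, and apply
Lemma~\ref{lem:grow}. Only neighbours can tie, so the code separates the components. In one
component, let $i$ have the largest $r_i$. Repeated halving of paths, using \eqref{eq:quasi},
puts the whole component inside $\mathcal B(i,r_i/2)$. By the choice of $r_i$, its weight is at
most $|S|/B$.

\smallskip
We have discarded at most an $\eta$ fraction of the mass on three occasions. Finally,
\[
\log\frac1\alpha,\ \log\frac1{\alpha'}=O(\ell^{1/2}\lambda^{3/2}),\qquad
b\log H,\ \frac{\log(2B)}{b}=O(\ell^{2/3}\lambda^{1/2}),
\]
and $\log(Nb/\eta)=O(\lambda)$. Since $\lambda\le\ell^{1/3}$, all these quantities are
$O(\ell^{2/3}\lambda)$. This gives the stated heights and lengths. \qed
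\end{proof}

\subsection{Proofs for Theorems}

\begin{proof}[of Theorem~\ref{thm:main}]
Discard the classes with $p_i<1/n$, which loses mass at most $K/n\le\eps/8$. Apply
Lemma~\ref{lem:split} to the rest, then to each resulting part, and so on. Since
$\log B\le\ell$, all parts are singletons after
\[
R=\lceil\log K/\log B\rceil\le2\ell^{1/6}\lambda^{-1/2}
\]
rounds. The rounds lose mass at most $3R\eta\le\eps/8$. Restricted to the classes that survive,
they form $3R$ stages of height $M$ and length $MBK$. Lemma~\ref{lem:stack} gives a classifier
with accuracy at least $1-3\eps/4$ and dimension at most
\[
12R\,M^{3R+1}BK=K\exp\big(O(\ell^{5/6}\lambda^{1/2})\big).
\]
As $\mu$ has a density, replacing each hyperplane by a sufficiently close rational one changes
the encoding on a set of measure at most $\eps/4$. Clearing denominators makes the weights and
biases integers. The same rounding applies to the all-pairs code. \qed
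\end{proof}

\begin{proof}[of Theorem~\ref{thm:fan}]
Condition on $x_1^2+x_2^2$ and on $x_3,\dots,x_m$. The input is then uniform on a circle, and
each class occupies a fraction $1/K$ of it. The hyperplanes cut the circle into at most $2d$
arcs, on each of which the prediction is constant. So, up to a null set, at most $2d$ classes are
ever predicted. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:ball}]
Theorem~\ref{thm:fan} gives $d^*(K,\eps)\ge(1-\eps)K/2$. For the upper bound, apply
Theorem~\ref{thm:main} to the standard Gaussian with error $\eps/2$. The Gaussian density is
radial and decreasing, so it is a mixture of uniform distributions on centred balls. On one of
these balls the accuracy is at least $1-\eps/2$. The classes are cones, so rescaling the encoder
gives the same accuracy on the unit ball. The weights can be rounded as before. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:alg}]
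The all-pairs case needs no samples. Otherwise, project so that $m\le K$, and run the
construction on the empirical measure $\hat\mu$ of $s$ samples. We use the
Vapnik--Chervonenkis inequality~\cite{vc}: if a family of sets has at most $\Phi\ge2$ traces on
any $2s$ points, then with probability at least $0.95$ we have
$|\hat\mu-\mu|=O(\sqrt{\log\Phi/s})$ on the whole family. With $s=n^{O(1)}$, the two measures thus
agree within $n^{-4}$ on all intersections of at most $2n$ halfspaces.

The construction uses only three properties of the measure. First, ties have measure zero, which
holds for $\hat\mu$ almost surely. Second, \eqref{eq:crude} fails with probability at most
$\eps/8$. This transfers to $\hat\mu$, since the failure event for each pair is a union of two
halfspaces and a slab. Third, Lemma~\ref{lem:shell} holds for the values of $\delta$ that occur,
all of which are at least $n^{-2}$.

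For the third property, take $Z(T)=T$ if $\hat\mu(T)\le2/n$. Otherwise, let $\hat q_k$ be the least
number with $\hat\mu(T\cap\{s_k>\hat q_k\})\le2n^{-2}$, and let $Z(T)$ be the union of these sets.
Then $\hat q_k\le q_k$. By \eqref{eq:quant}, the shell has empirical measure at most
$L\delta\mu(T)+2n^{-4}\le3L\delta\hat\mu(T)$. So Lemma~\ref{lem:shell} holds for $\hat\mu$ with
$2/n$ and $3L$ in place of $1/n$ and $L$, which changes only constants.

Every choice in the construction is now a search or a greedy selection among polynomially many
objects. The output has empirical error at most $\eps$ and dimension $d\le n^{O(1)}$. Classifiers of
this dimension label $2s$ points in at most $(2s+1)^{(K+1)d}2^{Kd}$ ways. A second use of the
inequality, with $s=n^{O(1)}$ large enough, bounds the true error by $2\eps$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cube}]
Let $\xi'$ be obtained from $\xi$ by exchanging its two largest coordinates. It has the same law as
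$\xi$ and a different label. If the two inputs have the same bits, at least one is misclassified. It
therefore suffices to show that any one bit changes with probability $O(K^{-3/2})$.

A nonconstant bit is a threshold of $w\cdot\xi$ with $\sum_kw_k=0$. We may assume that $|w|=1$ and
$|w_1|\ge|w_2|\ge\cdots$. Condition on the positions $i,j$ of the two largest coordinates and on
their values $a>b$. The other coordinates are independent and uniform on $[0,b]$. Put
$v_{ij}=(\sum_{k\ne i,j}w_k^2)^{1/2}$. The sum $\sum_{k\ne i,j}w_k\xi_k$ is log-concave, so if
$v_{ij}>0$ its density is at most $\sqrt{12}/(bv_{ij})$. The bit changes only if this sum falls in a
given interval of length $|w_i-w_j|(a-b)$.

The pair $\{i,j\}$ is uniform and independent of $(a,b)$. The ratio $b/a$ is distributed as the
maximum of $K-1$ uniform variables, so $\E[(a-b)/b]=1/(K-2)$. Given the pair, the bit thus changes
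with probability at most
\[
\frac{\sqrt{12}\,|w_i-w_j|}{(K-2)\,v_{ij}}.
\]
There are three cases.
\begin{itemize}
\item If $1\notin\{i,j\}$, then $v_{ij}^2\ge1/3$. The mean of $|w_i|+|w_j|$ over all pairs is at most
$2/\sqrt K$. These pairs contribute $O(K^{-3/2})$.
\item The pairs $\{1,j\}$ with $j\ge3$ have total probability at most $2/K$. Since
$w_1=-\sum_{k>1}w_k$, we have $v_{1j}^2\ge\frac12\sum_{k>1}w_k^2\ge w_1^2/(2K)$. Also
$|w_1-w_j|\le2|w_1|$. These pairs contribute $O(K^{-3/2})$ as well.
\item The pair $\{1,2\}$ has probability $O(K^{-2})$.
\end{itemize}
Summing over the $d$ bits proves the theorem. \qed
\end{proof}

\end{document}
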